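# Sample Complexity and Minimax Estimation of Probabilities from Multiple Sparse Databases with Unknown Sampling Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of several databases records some discrete variables and is sampled conditionally on others, with unknown selection probabilities. We ask how many records are needed to estimate a population probability when the variables have many levels. We answer this for every design that identifies the joint distribution. We assume that the numbers of variables and databases are fixed, that each database has $n$ records, and that cell and selection probabilities are within a fixed factor of uniform. A greedy algorithm computes two numbers $n^*$ and $m$ from the design. If $n\le (n^*)^{1-\delta}$ for a fixed $\delta>0$, some probability has no uniformly consistent estimator. If $n/n^*\to\infty$, every probability has one. Once $n$ exceeds $n^*$ by a polylogarithmic factor, the minimax mean squared error for the hardest event is of exact order $1/n+m/n^2$. Unrestricted maximum likelihood can be inconsistent in this range.

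## 1 Introduction

A population is often seen only through several studies, such as a case-control study and a follow-up study, none of which is a random sample from it. Jia, Geng and Wang [4] write $[B|A]$ for a database in which the variables $B$ are observed conditionally on the designed variables $A$. They give an algorithm that certifies identifiability of the joint distribution from such databases, and an EM algorithm for estimating it. Identifiability, however, describes infinite databases. When the variables are diagnosis codes, districts or long covariate profiles, most cells and even most strata are empty. One then needs to know how many records suffice, and what accuracy they give.

In this paper we answer both questions for all identifiable designs. Say that $[B|A]$ *informs* a set $W$ of variables if $W\subseteq A\cup B$ and $W\not\subseteq A$. Let $d_W$ be the number of joint levels of $W$, and let $m_W$ be the least number of strata of a database that informs $W$. Put

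$$n^*=\max_{W\ne\emptyset}\sqrt{m_W\min(m_W,d_W)},\qquad m=\max_{W\neq\emptyset}m_W. \tag{1}$$

We show that the threshold for uniformly consistent estimation of an arbitrary probability is $(n^*)^{1+o(1)}$ records per database. Beyond a polylogarithmic multiple of $n^*$, the minimax mean squared error is of order $1/n+m/n^2$. The threshold can be of order $\sqrt m$, so almost all strata of an indispensable database may be empty.

These results assume fixed numbers of variables and databases, and cell and selection probabilities within a fixed factor of uniform. The lower bounds hold however close to one this factor is. We do not treat known selection probabilities, or the trade-offs between databases of very different sizes.

The determination of a joint distribution by conditionals was studied earlier in [2]. Efficiency bounds for data fusion are given in [6], and in [3] for conditionals that do not come from a single factorization. They concern a fixed distribution and do not say how $n$ must grow with the numbers of levels. Learning a whole distribution from conditional samples requested by the learner is studied in [5].

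The closest results we know concern two particular models. For the average treatment effect with $d$ covariate levels of arbitrary probabilities, [13] shows that about $d$ records are needed, up to a logarithm, and obtains the rate $1/n+d/n^2$ under effect homogeneity. For the Rasch model, [8, 12] eliminate stratum parameters by pairing responses, and [12] obtains optimal rates from sparse data.

Our estimator uses this pairing idea, which goes back at least to [7], and, like [8], builds a Markov chain from the pairs. We iterate it along a chain of databases, losing only constant factors in the risk. Our lower bound uses hidden dependence between selection and outcome, as in [9], and moment matching, as in [11, 13]. The new step is a construction that matches moments in all the databases of an arbitrary design at once.

The model is set out in Section 2, and Section 3 computes $n^*$ and $m$. The estimator is constructed in Section 4. Section 5 proves the lower bounds and draws the conclusions. Section 6 works through an example in which maximum likelihood fails.

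## 2 Notation and Definitions

Let $V=\{1,\dots,p\}$ index the variables, where variable $v$ has levels $1,\dots,d_v$ and $d_v\ge2$. For $U\subseteq V$, let $\Omega_U$ be the set of values $x_U$, and let $d_U=|\Omega_U|$, with $d_\emptyset=1$.

A *design* is a list $[B_1|A_1],\dots,[B_K|A_K]$, where $A_k$ and $B_k$ are disjoint and $V_k=A_k\cup B_k\subseteq V$. Database $k$ consists of $n$ records drawn from
$$S_k(x_{A_k})\,P(x_{B_k}\mid x_{A_k}),$$
and all records are independent. The population distribution $P$ and the selection distributions $S_k$ are unknown. The $S_k$ play the role of the free Poisson stratum parameters in [4]. For a fixed, known $M>1$, we assume that for all $x$ and $k$,

$$M^{-1}\le d_VP(x)\le M,\qquad M^{-1}\le d_{A_k}S_k(x_{A_k})\le M. \tag{2}$$

Every conditional distribution of $P$ is then within a factor $M^2$ of uniform.

**Definition 1.** The minimax risk for estimating a probability is
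$$R(n)=\max_{F\subseteq\Omega_V}\ \inf_{\hat\theta}\ \sup_{P,S_1,\dots,S_K}E\big(\hat\theta-P(F)\big)^2,$$
where the supremum is subject to (2) and estimators may be randomized.

Extra records cannot increase the risk. For unequal sizes $n_k$, our upper bounds therefore apply with $n=\min_k n_k$ and our lower bounds with $n=\max_k n_k$. In particular, the threshold also describes the total number of records needed under the best allocation.

The letters $c$ and $C$ denote positive constants that depend only on $p,K,M$ and may change from line to line. They never depend on the $d_v$. For a function $f$ on a finite set, $\|f\|^2$ is the average of $f^2$ over that set.

## 3 The Threshold of a Design

The following is the algorithm of [4], with a rule added for choosing among databases.

**Algorithm 1: Find a chain of databases.**

1. Set $W_0=V$ and $t=0$.
2. Among the databases that inform $W_t$, let $k_{t+1}$ be one with the smallest $d_{A_k}$. If there is none, stop and report failure.
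3. Set $W_{t+1}=W_t\cap A_{k_{t+1}}$ and increase $t$ by one.
4. Repeat Steps 2 and 3 until $W_t=\emptyset$, and call the final index $\ell$.

The sets $W_t$ decrease strictly, so $\ell\le p$. If the algorithm succeeds, every positive $P$ is identifiable by [4, Theorem 1].

Suppose that it fails at $W$. Take nonzero functions $\zeta_v$ that sum to zero. For small $s$, the distributions $(1\pm s\prod_{v\in W}\zeta_v(x_v))/d_V$ make every $P(x_{B_k}\mid x_{A_k})$ uniform, so they cannot be distinguished. From now on we assume that the algorithm succeeds, and call such a design *identifiable*.

For $1\le t\le\ell$, define
$$\varepsilon_t(n)=\frac1n+\frac{\max_{j<t}m_{W_j}}{n^2}.$$

**Lemma 1.** *Both maxima in (1) are attained among $W_0,\dots,W_{\ell-1}$, so $\varepsilon_\ell(n)=1/n+m/n^2$. Moreover $d_{W_1}\le n^*$, and for $1\le t<\ell$,*
$$d_{W_t}\,\varepsilon_{t+1}(n)\le n^*/n+(n^*/n)^2. \tag{3}$$

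*Proof.* Given $U\ne\emptyset$, let $t$ be the last index with $U\subseteq W_t$. Then $k_{t+1}$ informs $U$. Hence $m_U\le m_{W_t}$ and $d_U\le d_{W_t}$, which proves the first claim.

Since $d_{W_1}=m_V\le d_V$, we have $d_{W_t}\le d_{W_1}\le n^*$ for $t\ge1$. For each $j\le t$, (1) gives either $m_{W_j}\le n^*$ or $m_{W_j}d_{W_j}\le(n^*)^2$. In both cases $d_{W_t}m_{W_j}\le (n^*)^2$, and (3) follows. ∎

*Example 1.* Take the design $[456|1237]$, $[147|23]$, $[45|6]$, $[2|1347]$, $[3|45]$ from [4]. Let variable 4 have $d^6$ levels and the others $d$ levels. The chain is $V,\{1,2,3,7\},\{2,3\},\{3\},\emptyset$, and the successive values of $m_W$ are $d^4,d^2,d^9,d^7$. Hence $n^*=d^{11/2}$ and $m=d^9$. By the results below, consistent estimation begins near $d^{11/2}$ records and the rate $1/n$ begins at $d^9$, while the table has $d^{12}$ cells.

## 4 Estimation of Probabilities

We first work with a *Poisson sample of budget* $n>0$. In it, all cell counts of all databases are independent Poisson variables with means $nS_k(x_{A_k})P(x_{B_k}\mid x_{A_k})$. Random assignment of the records splits it into independent Poisson samples with any budgets whose sum is at most $n$.

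For $W=W_t$ and $w\in\Omega_W$, let $\Omega^w=\{x\in\Omega_V:x_W=w\}$ and $P_w=P(\cdot\mid x_W=w)$. We estimate these conditional distributions for $t=1,\dots,\ell$ in turn.

**Definition 2.** A *level-$t$ estimator* is a family of random signed measures $\hat P_w$ on $\Omega^w$, indexed by $w\in\Omega_{W}$ with $W=W_t$. Each $\hat P_w$ may use only the records of databases $k_1,\dots,k_t$ that have $x_W=w$, together with their random assignments. For $\Gamma\ge1$, the estimator is *$(b,\Gamma)$-accurate* at budget $n$ if, for all $w$:

- (i) $|E\hat P_w(x)/P_w(x)-1|\le b$ for all $x\in\Omega^w$;
- (ii) $\operatorname{Var}(\hat P_wf)\le\Gamma d_W\varepsilon_t(n)\|f\|^2$ for all functions $f$ on $\Omega^w$;
- (iii) $E[\hat P_w(F)^2]\le\Gamma(\phi^2+\phi\, d_W/n)$ for all $F\subseteq\Omega^w$, where $\phi=|F|/|\Omega^w|$.

The definition makes sense because $W_t\subseteq A_{k_j}$ for $j\le t$. The same inclusion shows that $k_{t+1}$ differs from $k_1,\dots,k_t$. Thus the $\hat P_w$ are independent of one another and of database $k_{t+1}$.

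Fix $1\le t<\ell$, and write $W=W_t$, $k=k_{t+1}$, $A=A_k$ and $W'=W\cap A$. Fix $y\in\Omega_{W'}$. Let $I\subseteq\Omega_W$ and $J\subseteq\Omega_A$ be the sets of values that extend $y$, so $|I|=d_W/d_{W'}$ and $|J|=d_A/d_{W'}$. With $\pi(w)=P(w\mid y)$, we have $P_y=\sum_{w\in I}\pi(w)P_w$, so it remains to estimate $\pi$.

For $a\in J$ and $w\in I$, write $P_w(a)=P_w(x_A=a)$ and
$$G(a,w)=M^{-1}d_AS_k(a)P(w\mid a).$$
Define a matrix $T$, acting on functions $g$ on $I$, by

$$(Tg)(w)=g(w)+\sum_{a\in J}\sum_{w'\in I}P_w(a)\,G(a,w')\,\big(g(w')-g(w)\big). \tag{4}$$

The next lemma shows that the unknown $S_k$ does not affect the stationary distribution of $T$.

**Lemma 2.** *The matrix $T$ is stochastic, $\pi T=\pi$, and $T(w,w')\ge\gamma\pi(w')$ with $\gamma=M^{-6}$.*

*Proof.* Let $H(w,w')=\sum_aP_w(a)G(a,w')$. The row sums of $G$, and hence those of $H$, are at most one. So $T$ is stochastic, $T\ge H$ entrywise, and $T=H$ off the diagonal. The expression
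$$P(w)H(w,w')=\frac{d_A}{M}\sum_a \frac{S_k(a)P(a,w)P(a,w')}{P(a)}$$
is symmetric in $w$ and $w'$, so $T$ is reversible with respect to $\pi$. Finally, $G(a,w')\ge M^{-4}/|I|$ and $\pi(w')\le M^2/|I|$. ∎

**Algorithm 2: Pass from level $t$ to level $t+1$ with $L$ iterations.**

1. Split the sample into independent samples $i=1,\dots,L+1$ with budgets $n_i=n/\big(2(L+2-i)^2\big)$.
2. Compute a level-$t$ estimator $\hat P^i$ from each sample $i$.
3. For $i\le L$, let $N_i(a,w)$ count the records of database $k$ in sample $i$ with $x_A=a$ and $x_W=w$. Put $\hat G_i=d_AN_i/(Mn_i)$. For each $y$, define $\hat T_i$ by (4) with $\hat P^i,\hat G_i$ in place of $P,G$.
4. Let $\hat\mu_0$ be uniform on $I$ and $\hat\mu_i=\hat\mu_{i-1}\hat T_i$. Return $\hat P_y=\sum_{w\in I}\hat\mu_L(w)\hat P^{L+1}_w$.

**Lemma 3.** *Suppose that $\hat P^i$ is $(b,\Gamma)$-accurate at budget $n_i$, with $b\le1$. For a fixed signed vector $\mu$ and a fixed function $g$ on $I$,*
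$$\operatorname{Var}(\mu\hat T_ig)\le C\Gamma d_W\varepsilon_{t+1}(n_i)\sum_w\mu(w)^2\Delta(w),$$
*where $\Delta(w)=|I|^{-1}\sum_{w'}(g(w')-g(w))^2$.*

*Proof.* We condition on $\hat P^i$. Since $E\hat G_i=G$, the conditional mean is $\mu g+\sum_w\mu(w)\hat P^i_wf_w$, where
$$f_w(x)=\sum_{w'}G(x_A,w')(g(w')-g(w)).$$
As $G\le C/|I|$, we have $f_w^2\le C\Delta(w)$. By independence and (ii), the variance of the conditional mean obeys the claimed bound.

The entries of $\hat G_i$ are independent, with variances at most $Cd_A/(n_i|I|)$. The coefficient of $\hat G_i(a,w')$ in $\mu\hat T_ig$ is
$$Y(a,w')=\sum_w\mu(w)(g(w')-g(w))\hat P_w^i(a).$$
Bound $(EY)^2$ by (i) and the Cauchy–Schwarz inequality. Bound $\operatorname{Var}Y$ by independence and (iii) with $\phi=1/|J|$. This gives
$$E[Y(a,w')^2]\le C\Gamma\Big(\frac{|I|}{|J|^2}+\frac{d_W}{n_i|J|}\Big)\sum_w\mu(w)^2(g(w')-g(w))^2.$$
Summing over $a$ and $w'$, the expected conditional variance is at most
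$$C\Gamma\,\frac{d_A}{n_i}\Big(\frac{|I|}{|J|}+\frac{d_W}{n_i}\Big)\sum_w\mu(w)^2\Delta(w).$$
Since $d_A|I|/|J|=d_W$ and $d_A=m_{W_t}$, the lemma follows. ∎

**Lemma 4.** *Suppose that each $\hat P^i$ is $(b,\Gamma)$-accurate at budget $n_i$, with $b\le\gamma/4$. Put $\rho=1-\gamma/2$ and $\alpha=\Gamma d_W\varepsilon_{t+1}(n_1)$. Then Algorithm 2 returns a level-$(t+1)$ estimator that is $(b',\Gamma')$-accurate at budget $n$, with*
$$b'=C(\rho^L+b),\qquad \Gamma'=C\Gamma(1+C\alpha)^L.$$

*Proof.* By construction, $\hat P_y$ uses only the permitted records.

*Means.* Let $T_i=E\hat T_i$ and $\mu_i=E\hat\mu_i=\mu_{i-1}T_i$. The rows of $T_i$ sum to one. By independence and (i), $|T_i-T|\le b(T+\mathrm{Id})$ entrywise. By Lemma 2, $T=\gamma\mathbf 1\pi+(1-\gamma)T'$, where $T'$ is stochastic and $\pi T'=\pi$.

Let $\operatorname{sd}(g)$ be the standard deviation of $g$ under $\pi$, and let $|\mu|_\pi=\max_w|\mu(w)|/\pi(w)$. A stochastic matrix that preserves $\pi$ increases neither the $L^2(\pi)$ norm of a function nor the norm $|\cdot|_\pi$ of a vector. Since $1-\gamma+2b\le\rho$, we obtain
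$$\operatorname{sd}(T_ig)\le\rho\operatorname{sd}(g),\qquad |\mu_i-\pi|_\pi\le\rho\,|\mu_{i-1}-\pi|_\pi+2b.$$
Consequently
$$|\mu_i-\pi|_\pi\le C(\rho^i+b). \tag{5}$$

*Variances.* Let $X_j=|I|^2\max_{i\le j}\max_wE[\hat\mu_i(w)^2]$, so $X_0=1$. The terms of
$$(\hat\mu_j-\mu_j)g=\sum_{i=1}^j\hat\mu_{i-1}(\hat T_i-T_i)\,T_{i+1}\cdots T_j\,g$$
are martingale differences. Apply Lemma 3 to each term, conditionally on the earlier samples. For any function, the sum $\sum_w\Delta(w)$ is at most $C|I|$ times its variance under $\pi$. Therefore
$$\operatorname{Var}(\hat\mu_jg)\le C\Gamma X_{j-1}\frac{d_W}{|I|}\,\|g\|^2\sum_{i=1}^j\rho^{2(j-i)}\varepsilon_{t+1}(n_i). \tag{6}$$

Take $g$ to be the indicator of $w$, so that $\|g\|^2=1/|I|$. Since $n_1$ is the smallest budget, (5) and (6) give $X_j\le C+C\alpha X_{j-1}$. Hence $X_L\le C(1+C\alpha)^L$.

Next take $j=L$ in (6). We have $\varepsilon_{t+1}(n_i)\le4(L+2-i)^4\varepsilon_{t+1}(n)$ and $\sum_{s\ge0}(s+2)^4\rho^{2s}\le C$, so
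$$\operatorname{Var}(\hat\mu_Lg)\le C\Gamma X_L\,d_{W'}\varepsilon_{t+1}(n)\|g\|^2. \tag{7}$$

*The three properties.* For $x\in\Omega^w$ we have $E\hat P_y(x)=\mu_L(w)E\hat P_w^{L+1}(x)$, so (5) gives (i).

For (ii), condition on $\hat\mu_L$. The conditional mean of $\hat P_yf$ is $\hat\mu_Lg$, where $g(w)=E\hat P^{L+1}_wf$ and $\|g\|\le C\|f\|$. Its variance is bounded by (7). The expected conditional variance is at most
$$X_L|I|^{-2}\cdot\Gamma d_W\varepsilon_t(n/2)\cdot|I|\,\|f\|^2\le4\Gamma X_Ld_{W'}\varepsilon_{t+1}(n)\|f\|^2.$$

For (iii), let $\phi_w=|F\cap\Omega^w|/|\Omega^w|$, so that $\sum_w\phi_w=|I|\phi$. Condition on $\hat\mu_L$ again. By Minkowski's inequality, the conditional mean of $\hat P_y(F)$ has second moment at most $CX_L\phi^2$. The expected conditional variance is at most
$$\Gamma X_L|I|^{-2}\sum_w(\phi_w^2+2\phi_wd_W/n)\le2\Gamma X_L(\phi^2+\phi\, d_{W'}/n).\qquad∎$$

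**Theorem 1.** *For every identifiable design, under (2):*

*(a) If $n\ge Cn^*$, then*
$$R(n)\le C\Big(\frac1n+\frac m{n^2}\Big)+\exp\big(-(n/n^*)^c\big).$$

*(b) For every $\epsilon>0$ there is $C'=C'(\epsilon,p,K,M)$ such that, for all $n\ge1$,*
$$R(n)\le\epsilon+\Big(2+\frac{n^*}n\Big)^{C'}\Big(\frac1n+\frac m{n^2}\Big).$$

*Proof.* Since $W_\ell=\emptyset$, a $(b,\Gamma)$-accurate level-$\ell$ estimator estimates every $P(F)$ with mean squared error at most $b^2+\Gamma\varepsilon_\ell(n)$. Truncate its value to $[0,1]$.

Given databases of $n$ records each, draw independent Poisson variables $N_k$ with mean $n/2$, and use the first $\min(N_k,n)$ records of database $k$. By Chebyshev's inequality, this agrees with a Poisson sample of budget $n/2$ except with probability at most $2K/n$. So it suffices to treat Poisson samples. Put $r=n/n^*$.

(a) We show by induction that there are constants $C_t$ and $c_t\in(0,1]$ such that, for $r\ge C_t$, some level-$t$ estimator is $(\exp(-r^{c_t}),C_t)$-accurate.

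For $t=1$, database $k_1$ contains all variables and has designed set $W=W_1$. Let $\hat P_w$ be the empirical distribution of its stratum $w$, or zero if that stratum is empty. The stratum size $N$ is Poisson with mean $\lambda\ge n/(Md_W)\ge r/M$. Thus $E\hat P_w=(1-e^{-\lambda})P_w$, and
$$\operatorname{Var}(\hat P_wf)\le\big(E[N^{-1};N>0]+e^{-\lambda}\big)P_w(f^2)\le\frac3\lambda P_w(f^2)\le C\frac{d_W}n\|f\|^2.$$
This gives (i)–(iii).

For the induction step, use Algorithm 2 with $L=\lceil r^{1/4}\rceil$. Then $n_1/n^*\ge\sqrt r/18$, so for large $r$ the induction hypothesis applies to every subsample. By (3), $\alpha\le Cr^{-1/2}$, and hence $(1+C\alpha)^L\le C$. Lemma 4 completes the step, with $c_{t+1}=c_t/5$.

(b) We show by induction that for every $b>0$ there is $C'$ such that, at every budget, some level-$t$ estimator is $(b,(2+1/r)^{C'})$-accurate. For the induction step, apply Lemma 4 with a large fixed $L$ and a sufficiently small bias at level $t$. By (3), $\alpha$ is at most a fixed power of $2+1/r$, and then so is $\Gamma'$.

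For $t=1$, split the sample into parts $0,\dots,L$ of budget $n'=n/(L+1)$. Let $U_i$ be the count measure of stratum $w$ of database $k_1$ in part $i$, multiplied by $d_W/(Mn')$. Then $EU_i=sP_w$ for some $s\in[M^{-2},1]$, and $\operatorname{Var}(U_if)\le v\|f\|^2$ with $v=Md_W/n'$. Put
$$\hat P_w=ZU_0,\qquad Z=\sum_{j=0}^L\prod_{i=1}^j\big(1-U_i(\Omega^w)\big).$$
We have $E\hat P_w=(1-(1-s)^{L+1})P_w$, so a large fixed $L$ gives (i). Also $0\le EZ\le L+1$ and $\operatorname{Var}Z\le L^3v(1+v)^L$, where $v\le M(L+1)/r$. Since $Z$ and $U_0$ are independent,
$$\operatorname{Var}(\hat P_wf)\le(2+1/r)^{C'}(d_W/n)\|f\|^2.$$
This gives (ii) and (iii), after enlarging $C'$. ∎

## 5 Conditions for Consistent Estimation

Fix $W\ne\emptyset$. Let $\mathcal K$ be the set of databases that inform $W$, and let $h=|\mathcal K|\ge1$. We first build a small model on a set of labels. We then hide the labels in the levels of the variables, so that a record is useless unless it is matched by another record.

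For an integer $Q\ge1$, write $[Q]=\{1,\dots,Q\}$. A *label* is a tuple
$$\lambda=\big(\chi,\ t_0,\ (t_k,u_k)_{k\in\mathcal K}\big),$$
with $\chi\in\{-1,0,1\}$, *types* $t_0,t_k\in[Q]$ and signs $u_k\in\{\pm1\}$. Let $\iota=1$ if all its types are equal, and $\iota=0$ otherwise. For a parameter $\tau\in(0,\beta)^Q$, define
$$g=\beta\,\iota\,\frac{\prod_{k\in\mathcal K}(u_k+\tau_{t_0})}{1-\tau_{t_0}},\qquad\theta(s)=\beta Q^{-h}\frac{s^h}{1-s},$$
$$\psi_0(\lambda;\tau)=\frac{1+\chi g}{1+\chi\theta(\tau_{t_0})},\qquad\psi_k(\lambda;\tau)=(1-\tau_{t_k}u_k)(1+\chi g)\quad(k\in\mathcal K).$$
We fix $\beta=\beta(K,M)\in(0,1/2)$ so small that $1+\chi g$, $1+\chi\theta(\tau_{t_0})$ and $1-\tau_{t_k}u_k$ always lie in $[M^{-1/4},M^{1/4}]$.

The population will have density $1+\chi g$, and the databases will have densities $\psi_j$. The key fact is that $\theta$ has a pole at $s=1$, which cancels from every $\psi_j$. For a permutation $\sigma$ of $[Q]$, let $\sigma\lambda$ be the label obtained by applying $\sigma$ to all types of $\lambda$.

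**Lemma 5.** *(a) For fixed $\chi$ and $t_0$, each $\psi_j$ has average one over $(t_k,u_k)_{k\in\mathcal K}$.*

*(b) For every $L$ there are $Q$ and $\tau,\tau'\in(0,\beta)^Q$, depending only on $L,h,\beta$, with $\sum_t\theta(\tau_t)\ne\sum_t\theta(\tau'_t)$ and the following property. For any list of at most $L$ labels $\lambda_i$ and indices $j_i\in\{0\}\cup\mathcal K$,*
$$\sum_\sigma\prod_i\psi_{j_i}(\sigma\lambda_i;\tau)=\sum_\sigma\prod_i\psi_{j_i}(\sigma\lambda_i;\tau'). \tag{8}$$

*Proof.* (a) The average of $g$ is $\theta(\tau_{t_0})$, which proves the claim for $\psi_0$. For $u=\pm1$ we have $(1-su)(u+s)=(1-s^2)u$. Therefore, with $s=\tau_{t_k}$,
$$\psi_k=1-su_k+\chi\beta\iota(1+s)\,u_k\prod_{l\in\mathcal K\setminus\{k\}}(u_l+s). \tag{9}$$
The average of this over $u_k$ is one.

(b) If $\chi=0$, then $\psi_0=1$. If $\chi=\pm1$, then with $s=\tau_{t_0}$,
$$\psi_0=\frac{1-s+\chi\beta\iota\prod_k(u_k+s)}{1-s+\chi\beta Q^{-h}s^h},$$
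and this denominator is nonzero at $s=1$. Together with (9), this shows that each $\psi_j(\lambda;\tau)$ is a rational function of the single coordinate $\tau_{t_j}$, with no pole at $1$. The function is determined by $j,\chi,\iota$ and the signs. So there are at most $D=6(h+1)2^h$ such functions, whatever $Q$ is.

Take $Q=(D+1)^L$. Let $\mathcal F$ be the span of the products of at most $L$ of these functions, including the empty product. Choose a basis $1,f_1,\dots,f_{q-1}$ of $\mathcal F$, where $q\le Q$. Put $f_q=\theta$. It has a pole at $1$, so it is not in $\mathcal F$.

The derivatives $f_1',\dots,f_q'$ are therefore linearly independent on $(0,\beta)$. Hence the matrix $(f_i'(\tau_t))$ has rank $q$ at some $\tau\in(0,\beta)^Q$. The map $\tau\mapsto(\sum_tf_i(\tau_t))_{i\le q}$ is open near this point, so some $\tau'$ changes its last coordinate and no other. Thus the sums of $\theta$ differ, while
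$$\sum_tf(\tau_t)=\sum_tf(\tau'_t)\quad\text{for all }f\in\mathcal F. \tag{10}$$

In (8), group together the factors that depend on the same coordinate of $\tau$. Up to a constant, the left side becomes the sum of $F_1(\tau_{i_1})\cdots F_a(\tau_{i_a})$ over distinct $i_1,\dots,i_a$. The product of any subfamily of the $F_j$ belongs to $\mathcal F$. By inclusion–exclusion on coinciding indices, this sum is a fixed polynomial in the sums (10). This proves (8). ∎

We now place the labels in the table. Fix an integer $b\ge1$ with $(1+1/b)^p\le M^{1/2}$, and put $\kappa=2b(2Q)^{K+1}$. Call a variable *large* if $d_v\ge\kappa$. Assume that
$$m_W\ge\kappa^p,\qquad\text{and}\qquad d_W\ge\kappa^p\ \text{ if }Q>1. \tag{11}$$
Assign coordinates to the variables as follows.

- For each $k\in\mathcal K$, one large variable of $A_k$ receives a coordinate $e_k\in[Q]\times\{\pm1\}$.
- If $Q>1$, one large variable of $W$ receives a coordinate $e_0\in[Q]$. If $Q=1$, put $e_0=1$.
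- Every large variable $v$ also receives coordinates $\eta_v\in\{1,2\}$ and $z_v\in[\lfloor d_v/\kappa\rfloor]$.
- For any other variable, $\eta_v=x_v$ and $z_v=1$.

The required large variables exist by (11). The coordinates of a large variable have at most $d_v/b$ joint values. Partition its levels into classes indexed by these values, with sizes differing by at most one. Let $\nu_v$ choose a uniform class and then a uniform level in that class. For the other variables, let $\nu_v$ be uniform.

The product $\nu=\prod_v\nu_v$ is within a factor $M^{1/2}$ of uniform. Under $\nu$, all coordinates are independent and uniform. For each $U\subseteq V$, the vector $z_U$ has at least $d_U/(2\kappa)^p$ values.

Next choose independent uniform permutations, called *keys*. There is one permutation of $[Q]$ for each value of $z_W$. There is one permutation of $[Q]\times\{\pm1\}$ for each $k\in\mathcal K$ and each value of $z_{A_k}$. The label of a cell $x$ is defined by three rules:

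- $t_0$ is the image of $e_0$ under the key of $z_W$;
- $(t_k,u_k)$ is the image of $e_k$ under the key of $(k,z_{A_k})$;
- $\chi=\prod_{v\in W}\xi(\eta_v)$, where $\xi(1)=1$, $\xi(2)=-1$ and $\xi=0$ otherwise.

Thus $(\chi,t_0)$ is a function of $x_W$, and $(t_k,u_k)$ is a function of $x_{A_k}$. Define
$$P=(1+\chi g)\nu,\qquad S_k(x_{A_k})=\begin{cases}(1-\tau_{t_k}u_k)\,\nu(x_{A_k}),&k\in\mathcal K,\\ P(x_{A_k})/(1+\chi\theta(\tau_{t_0})),&W\subseteq A_k,\\ \nu(x_{A_k}),&W\not\subseteq V_k.\end{cases}$$
The three cases are exclusive and exhaustive.

**Lemma 6.** *For every choice of keys, these are probability distributions satisfying (2). A record of database $k$ has the $V_k$-marginal of $\psi_k\nu$, $\psi_0\nu$ or $\nu$ in the three cases respectively. The event $F=\{\eta_v=1\text{ for all }v\in W\}$ satisfies $\nu(F)\ge\kappa^{-p}$ and*
$$P(F)=\nu(F)\Big(1+\frac1Q\sum_t\theta(\tau_t)\Big). \tag{12}$$

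*Proof.* Fix the keys. Under $\nu$, the variables $z$, $\eta$, $t_0$ and $(t_k,u_k)$ are independent and uniform. Each $\xi(\eta_v)$ has mean zero, and $g$ does not involve $\eta$. So $P$ has total mass one. If $W\not\subseteq U$, averaging over one $\eta_v$ with $v\in W\setminus U$ shows that $P(x_U)=\nu(x_U)$.

Taking $U=V_k$ settles the third case. Taking $U=A_k$ shows that $S_k(x_{A_k})P(x\mid x_{A_k})=\psi_k\nu(x)$ in the first case. In the second case this product equals $\psi_0\nu(x)$ by definition. Both have total mass one by Lemma 5(a).

The bounds (2) follow from the choices of $\beta$ and $b$. Each $\eta_v$ has at most $\kappa$ values, so $\nu(F)\ge\kappa^{-p}$. Finally, $\chi=1$ on $F$, and averaging $g$ gives (12). ∎

The random keys define a prior under which $P(F)$ is the constant (12). Databases of the third kind carry no information, and we discard them. For the others we reveal complete records, drawn from $\psi_j\nu$. This can only help an estimator. At most $Kn$ records remain. Their $z$-coordinates are independent and uniform, and are independent of the keys.

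Join two records by an *$A$-edge* if they have the same $z_{A_k}$ for some $k\in\mathcal K$. Call a record *matched* if it has an $A$-edge. Join two matched records by a *$W$-edge* if they have the same $z_W$. A *component* is a connected component of the resulting graph on the matched records.

**Lemma 7.** *Given all $z$-coordinates, the unmatched records are independent of the matched ones, and their law does not depend on $\tau$. If every component has at most $L$ records, the conditional law of all the data is the same for the parameters $\tau$ and $\tau'$ of Lemma 5(b).*

*Proof.* Given the $z$-coordinates, the density of the data with respect to independent sampling from $\nu(\cdot\mid z)$ is
$$E_{\rm keys}\prod_i\psi_{j_i}(\lambda_i;\tau).$$
Here $\lambda_i$ is the label of record $i$, and $j_i$ is determined by its database.

If record $i$ is unmatched, its keys $(k,z_{A_k})$ occur in no other factor. Averaging over them replaces its factor by one, by Lemma 5(a). This proves the first claim.

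Different components use different keys, so the remaining expectation is a product over components. Composing all keys with a common permutation $\sigma$ of the types preserves their law and replaces each $\lambda_i$ by $\sigma\lambda_i$. Averaging over $\sigma$ within each component and using (8) proves the second claim. ∎

**Lemma 8.** *Suppose that $W$ attains the maximum defining $n^*$, and that $n\le n^*$. The probability that some component has more than $L\ge2$ records is at most $C'n(n/n^*)^L$, where $C'$ depends only on $L,\kappa,p,K$.*

*Proof.* In such a component, grow a tree from one $A$-edge. While the tree has at most $L$ vertices, proceed as follows. If an $A$-edge leaves its vertex set, add that edge. Otherwise a $W$-edge leads to a new matched record. That record has an $A$-edge, whose other end must also be new, and we add both edges.

The final tree has $i$ $A$-edges and $j$ $W$-edges, where $j\le i$ and $L\le i+j\le L+1$. By exposing $z$-coordinates outward from a root, we see that specified records form a specified tree with probability at most $C'm_W^{-i}d_W^{-j}$. Since $n^*=\min(m_W,\sqrt{m_Wd_W})$, the expected number of copies of this tree is at most
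$$C'n^{1+i+j}m_W^{-i}d_W^{-j}=C'n\Big(\frac n{m_W}\Big)^{i-j}\Big(\frac{n^2}{m_Wd_W}\Big)^j\le C'n\Big(\frac n{n^*}\Big)^{i+j}.$$
Summing over the boundedly many shapes of tree proves the lemma. ∎

**Theorem 2.** *For every identifiable design and every $M>1$ in (2):*

*(a) For all $n\ge1$,*
$$R(n)\ge c\min\Big(1,\ \frac1n+\frac m{n^2}\Big).$$

*(b) For every $\delta\in(0,1)$ there is $\epsilon=\epsilon(\delta,p,K,M)>0$ such that $R(n)\ge\epsilon$ whenever $1\le n\le(n^*)^{1-\delta}$.*

*Proof.* We use Le Cam's method in the following form [10, Chapter 2]. Suppose that $P(F)$ is constant under each of two priors, that the constants differ by $\Delta$, and that the two laws of the data are within total variation distance $1/2$. Then $R(n)\ge\Delta^2/16$. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices.

(a) Let $\zeta$ equal $1$ on $\lfloor d_1/2\rfloor$ levels of variable 1, equal $-1$ on as many others, and vanish on any remaining level. Take $P=(1+s\zeta(x_1))/d_V$ and uniform $S_k$. Each record has density $1$ or $1+s\zeta$ relative to the uniform distribution. Comparing $s=0$ with $s=c/\sqrt n$ on the event $\{\zeta=1\}$ gives $R(n)\ge c/n$.

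Now choose $W$ with $m_W=m$, and take $Q=1$, so that $\kappa$ depends only on $p,K,M$. If $m<\kappa^p$, the bound $c/n$ proves (a). Otherwise (11) holds.

Let $\tau,\tau'\in[\beta/4,\beta/2]$. The $\psi_j$ are bounded below and Lipschitz in $\tau$. For fixed keys and $z$, one record therefore contributes divergence at most $C(\tau-\tau')^2$. By Lemma 7, only matched records contribute, and their expected number is at most $Cn^2/m$. By convexity, the divergence between the two laws of the data is at most $C(\tau-\tau')^2n^2/m$.

On this interval $\theta'\ge c$, so the values (12) differ by at least $c|\tau-\tau'|$. Taking $(\tau-\tau')^2=c\min(1,m/n^2)$ gives $R(n)\ge c\min(1,m/n^2)$. This proves (a).

(b) Let $W$ attain $n^*$, and put $L=\lceil2/\delta\rceil$. Take $Q,\tau,\tau'$ from Lemma 5(b). Since $h\le K$, the resulting $\kappa$ is bounded above, and the gap in (12) is bounded below, in terms of $\delta,p,K,M$ only.

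If $n^*$ is below a constant depending on these quantities, then so is $n$, and (a) gives the claim. If $d_W<\kappa^p$, then $n^2\le(n^*)^2\le\kappa^pm$, and (a) again gives the claim.

In the remaining case (11) holds, because $m_W\ge n^*$. By Lemma 8, some component has more than $L$ records with probability at most $C'(n^*)^{1-\delta L}\le C'/n^*\le1/2$. By Lemma 7, the two laws of the data are within total variation distance $1/2$. The gap in (12) completes the proof. ∎

**Corollary 1.** *For every identifiable design, under (2), if $n\ge Cn^*(1+\log n^*)^C$, then*
$$c\Big(\frac1n+\frac m{n^2}\Big)\le R(n)\le C\Big(\frac1n+\frac m{n^2}\Big).$$

*Proof.* In this range the exponential term of Theorem 1(a) is at most $1/n$. The lower bound is Theorem 2(a), since $m\le(n^*)^2$. ∎

The inequality $m\le(n^*)^2$ and Theorem 1(a) also show that $R(n)\to0$ whenever $n/n^*\to\infty$. When all variables have many levels, we obtain an exact condition. It shows that the exponent $1-\delta$ in Theorem 2(b) cannot be replaced by $1-o(1)$.

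**Corollary 2.** *Fix an identifiable design, $M>1$ and $a\in(0,1]$. Let the numbers of levels vary so that $n^*\to\infty$ and $\min_vd_v\ge(n^*)^a$. Then $R(n)\to0$ if and only if $\liminf\,(\log n/\log n^*)\ge1$.*

*Proof.* Necessity is Theorem 2(b). For each $W$, either $m_W\le n^*$ or $m_W\le(n^*)^2/d_W$, so $m\le(n^*)^{2-a}$. If $n\ge(n^*)^{1-o(1)}$, Theorem 1(b) gives $R(n)\le\epsilon+(n^*)^{-a+o(1)}$ for every $\epsilon>0$. ∎

## 6 A Numerical Example

Let $Y\in\{0,1\}$ be disease status, and let $X$ be an exposure profile with $d$ levels. We combine a case-control study $[X|Y]$ with a follow-up study $[Y|X]$. Here $n^*=\sqrt{2d}$ and $m=d$, so the prevalence can be estimated consistently as soon as $n/\sqrt d\to\infty$.

Suppose that $X$ is uniform and independent of $Y$, and that both selection distributions are uniform. Let $\omega=P(Y=1)/P(Y=0)$. Let $U_{ij}$ count the pairs with equal $X$ that consist of a case-control record with $Y=i$ and a follow-up record with $Y=j$. Take $d^{1/2}\ll n\ll d^{2/3}$. Then $U_{01}/U_{10}\to\omega$ in probability. Also, with probability tending to one, no level of $X$ occurs in three records.

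Now maximize the likelihood over all positive $P$ without imposing (2), passing to a limit if the supremum is not attained. This amounts to fitting the Poisson model of [4]. In that model, the records with $X=x$ form a $2\times2$ table of database by $Y$. All $d$ tables have a common odds ratio $\varphi$, whose fitted value is $\hat\omega$ times the ratio of controls to cases. The latter ratio tends to one.

When no table has three records, only the tables counted by $U_{01}$ and $U_{10}$ affect the profile likelihood of $\varphi$. Up to constants, they contribute the factors
$$\sup_{s>0}\frac{\varphi s}{(1+s)(1+\varphi s)}=\frac{\varphi}{(1+\sqrt\varphi)^2}\qquad\text{and}\qquad\sup_{s>0}\frac{s}{(1+s)(1+\varphi s)}=\frac1{(1+\sqrt\varphi)^2}.$$
Hence $\hat\varphi=(U_{01}/U_{10})^2$, and $\hat\omega\to\omega^2$ in probability. This is the classical squaring of the odds ratio in matched pairs; see [1].

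If the true prevalence is $0.1$, the maximum likelihood estimate thus converges to $1/82\approx0.012$. On the same data, the estimator of Section 4 with $M=5$ converges to $0.1$, with mean squared error $O(d/n^2)$.

## References

[1] N. Breslow, Odds ratio estimators when the data are sparse, *Biometrika* **68** (1981) 73–84.

[2] A. Gelman, T. P. Speed, Characterizing a joint probability distribution by conditionals, *J. R. Stat. Soc. Ser. B* **55** (1993) 185–188; corrigendum, **61** (1999) 483.

[3] E. Graham, M. Carone, A. Rotnitzky, Towards a unified theory for semiparametric data fusion with individual-level data, arXiv:2409.09973.

[4] J. Jia, Z. Geng, M. Wang, Identifiability and estimation of probabilities from multiple databases with incomplete data and sampling selection, in *Structural, Syntactic, and Statistical Pattern Recognition*, Lecture Notes in Computer Science 4109, Springer, 2006, 792–798.

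[5] J. Kleinberg, A. Saberi, X. Tan, G. Velegkas, Learning distributions from multiple data providers, arXiv:2607.24732.

[6] S. Li, A. Luedtke, Efficient estimation under data fusion, *Biometrika* **110** (2023) 1041–1054.

[7] N. Mantel, W. Haenszel, Statistical aspects of the analysis of data from retrospective studies of disease, *J. Natl. Cancer Inst.* **22** (1959) 719–748.

[8] D. Nguyen, A. Y. Zhang, A spectral approach to item response theory, *Advances in Neural Information Processing Systems* **35** (2022).

[9] J. M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Stat. Med.* **16** (1997) 285–319.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[11] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory* **62** (2016) 3702–3720.

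[12] Y. Yang, C. Ma, Random pairing MLE for estimation of item parameters in Rasch model, arXiv:2406.13989.

[13] Z. Zeng, S. Balakrishnan, Y. Han, E. H. Kennedy, Causal inference with high-dimensional discrete covariates, arXiv:2405.00118.
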